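# On the weakest regularity conditions for reformulations of complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Semistability of a solution of a mixed complementarity problem follows from *BD*-regularity of either the natural residual or the Fischer–Burmeister mapping, but implies neither. We ask whether it is itself the *BD*-regularity of some fixed reformulation. We consider problems in $s$ variables with a continuously differentiable mapping $\Phi$, and possibly overdetermined reformulations $\omega(z,\Phi(z))=0$, where $\omega$ is locally Lipschitzian, semismooth, and independent of $\Phi$. For componentwise reformulations satisfying a mild tangential condition the answer is negative. There is a weakest *BD*-regularity condition for this class, it is attained by stacking the two standard mappings, and it is strictly stronger than semistability. If the components may be coupled, the answer is positive, and we determine the cost exactly. Let $s\ge2$, and let $d\ge1$ not exceed the number of variables with a finite bound. Then *BD*-regularity at all semistable solutions with at most $d$ degenerate indices can be achieved with $s+\min\{d,s-1\}-1$ equations, and cannot be achieved with fewer. We also give a reformulation whose *BD*-regularity is equivalent to semistability and whose least-squares merit function is the usual Fischer–Burmeister one.

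**Keywords** Mixed complementarity problem · KKT system · Semistability · *BD*-regularity · Overdetermined reformulation · Natural residual function · Fischer–Burmeister function · Quasi-regularity

## 1 Introduction

Let $\Phi:\mathbb R^s\to\mathbb R^s$ be continuously differentiable, and let $[\ell,u]$ be a box with $-\infty\le\ell_i<u_i\le+\infty$. The mixed complementarity problem (MCP) is to find $z$ such that

$$z\in[\ell,u],\qquad \langle\Phi(z),y-z\rangle\ge0\quad\forall y\in[\ell,u]. \tag{1.1}$$

We denote by $I$ the set of indices with at least one finite bound, and assume that $m=|I|\ge1$. The case $[\ell,u]=\mathbb R^s_+$ is the nonlinear complementarity problem (NCP). Karush–Kuhn–Tucker (KKT) systems are another special case.

Put
$$C_i=\{(a,b)\in\mathbb R^2\mid a\in[\ell_i,u_i],\ b(a'-a)\ge0\ \ \forall a'\in[\ell_i,u_i]\},$$
and let $C$ consist of the pairs $(z,w)$ with $(z_i,w_i)\in C_i$ for all $i$. Then (1.1) says that $(z,\Phi(z))\in C$. Any mapping $\omega:\mathbb R^s\times\mathbb R^s\to\mathbb R^q$ with zero set $C$ therefore turns the MCP into the system of $q$ equations

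$$\Psi(z)=\omega(z,\Phi(z))=0. \tag{1.2}$$

Two choices with $q=s$ are standard. The natural residual is
$$\Psi_{NR}(z)=\rho(z,\Phi(z)),\qquad \rho(z,w)=z-\pi_{[\ell,u]}(z-w),$$
where $\pi_{[\ell,u]}$ is the Euclidean projection. The Fischer–Burmeister mapping $\Psi_{FB}$ is built from $\psi(a,b)=a+b-\sqrt{a^2+b^2}$. Its $i$-th component is
$$\Phi_i,\qquad \psi(z_i-\ell_i,\Phi_i),\qquad -\psi(u_i-z_i,-\Phi_i),\qquad\text{or}\qquad \psi\big(z_i-\ell_i,-\psi(u_i-z_i,-\Phi_i)\big),$$
according to whether $z_i$ has no finite bound, only a lower one, only an upper one, or both [1, 11].

Izmailov and Kurennoy [13] determined all implications among ten regularity conditions associated with these two mappings. At the top of their diagram is strong regularity, which they showed to be equivalent to nonsingularity of certain sets of generalized Jacobians. At the bottom is semistability. It is the only condition in the diagram with no description of that kind, and the two *BD*-regularity conditions just above it are incomparable. This raises the question studied here:

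*How far down the diagram can BD-regularity be pushed by a better choice of $\omega$, and can it reach semistability?*

We allow $q>s$, and understand *BD*-regularity as full column rank of all limiting Jacobians. This is the property used in the local analysis of semismooth Gauss–Newton methods. We require $\omega$ to be locally Lipschitzian and semismooth. The answer has three parts.

1. Suppose that $\omega$ treats each pair $(z_i,w_i)$ separately, with any number of equations per pair, and satisfies the tangential condition (3.3) below. Among all such reformulations there is one with the weakest *BD*-regularity condition, namely $(\Psi_{NR},\Psi_{FB})$ (Theorem 3.1). This condition is strictly stronger than semistability. For KKT systems $\Psi_{NR}$ alone attains it, and for monotone problems $\Psi_{FB}$ alone does.

2. Adding to $\Psi_{NR}$ certain $k$ explicit equations, coupled through $\|\Psi_{NR}\|$, makes *BD*-regularity equivalent to semistability at every solution with at most $k+1$ degenerate indices (Theorem 3.2). The choice $k=m-1$ covers all solutions.

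3. For $s\ge2$ and $1\le d\le m$, the least number of equations that gives this equivalence at all solutions with at most $d$ degenerate indices is $s+\min\{d,s-1\}-1$ (Theorem 3.3). To cover all solutions, one thus needs exactly $s+m-1$ equations if $m<s$, and exactly $2s-2$ for the NCP. No square system suffices when $s\ge3$ and $m\ge2$.

Overdetermined reformulations were introduced for complementarity problems by Kanzow and Petra [15, 16]. Theirs are componentwise, and their full rank results assume strong regularity. Superlinear convergence under semistability alone is known for methods of other kinds. The active-set methods of [6, 14] first identify the degenerate indices, following [9], and then pass to a smooth system that depends on the identified sets. The LP-Newton method and related schemes [8, 12] solve inequality-constrained subproblems. Our construction borrows from [9] the idea of comparing a measure of degeneracy with the residual, but it has no identification step. The new points are that semistability is a rank condition for one fixed Lipschitzian system, the exact size of such a system, and the obstruction for componentwise systems.

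Section 2 contains the definitions. The main results are proved in Sect. 3, and Sect. 4 deals with KKT systems.

## 2 Regularity conditions for MCP

For a locally Lipschitzian mapping $\Psi$, the $B$-differential $\partial_B\Psi(z)$ is the set of limits of Jacobians taken at differentiability points converging to $z$. Its convex hull is Clarke's generalized Jacobian $\partial\Psi(z)$. We write $e^i$ for the $i$-th unit row vector and $M_i$ for the $i$-th row of a matrix $M$. The submatrix with rows in $K_1$ and columns in $K_2$ is $M_{K_1K_2}$.

**Definition 2.1** A mapping $\omega:\mathbb R^s\times\mathbb R^s\to\mathbb R^q$ is a *residual function* if it is locally Lipschitzian, $\omega^{-1}(0)=C$, and for every $\bar p\in C$

$$\sup_{G\in\partial\omega(p)}\|\omega(p)-G(p-\bar p)\|=o(\|p-\bar p\|)\quad\text{as }p\to\bar p. \tag{2.1}$$

The mapping $\Psi$ in (1.2) is then called a *reformulation* with $q$ equations.

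The residual function may depend on the box, but not on $\Phi$. Every locally Lipschitzian semialgebraic mapping has the semismoothness property (2.1) [2], and all residual functions constructed below are semialgebraic. By the mean value theorem [5, Proposition 2.6.5], at each differentiability point $z$ of $\Psi$

$$\Psi'(z)\xi\in\partial\omega(z,\Phi(z))\,(\xi,\Phi'(z)\xi)\qquad\forall\xi\in\mathbb R^s. \tag{2.2}$$

**Definition 2.2** A reformulation $\Psi$ is *BD-regular* (*CD-regular*) at $\bar z$ if every matrix in $\partial_B\Psi(\bar z)$ (in $\partial\Psi(\bar z)$) has rank $s$.

**Definition 2.3** ([3]) A solution $\bar z$ of (1.1) is *semistable* if there is $c>0$ such that $\|z-\bar z\|\le c\|y\|$ whenever $z$ is close enough to $\bar z$ and solves the MCP with $\Phi$ replaced by $\Phi-y$.

For a solution $\bar z$ we write $M=\Phi'(\bar z)$ and
$$I_+=\{i\mid \bar z_i\in(\ell_i,u_i)\},\qquad I_0=\{i\mid \bar z_i\in\{\ell_i,u_i\},\ \Phi_i(\bar z)=0\},\qquad N=\{i\mid\Phi_i(\bar z)\ne0\}.$$
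The indices in $I_0$ are called degenerate. For $i\in I_0$, put $\sigma_i=1$ if $\bar z_i=\ell_i$, and $\sigma_i=-1$ if $\bar z_i=u_i$. The tangent cone to $C$ at $(\bar z,\Phi(\bar z))$ is

$$T=\{(\xi,\eta)\mid \eta_{I_+}=0,\ \ \xi_N=0,\ \ \sigma_i\xi_i\ge0,\ \sigma_i\eta_i\ge0,\ \xi_i\eta_i=0\ \ \forall i\in I_0\}. \tag{2.3}$$

The next condition will turn out to be the limit of what componentwise reformulations can achieve.

**Definition 2.4** A pair $(A,B)$ of disjoint subsets of $I_0$ is *attainable* if there is a sequence $z^\nu\to\bar z$ such that

$$\begin{aligned}&\sigma_i(z_i^\nu-\bar z_i)>0,&&\Phi_i(z^\nu)=o(|z_i^\nu-\bar z_i|)&&\forall i\in A,\\ &\sigma_i\Phi_i(z^\nu)>0,&&z_i^\nu-\bar z_i=o(|\Phi_i(z^\nu)|)&&\forall i\in B.\end{aligned} \tag{2.4}$$

The solution $\bar z$ is *c-regular* if, for every attainable pair, the matrix $M_{(I_+\cup I_0)\setminus B,\ I_+\cup A}$ has linearly independent columns.

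This definition involves no complementarity function. It is unaffected when the components of $\Phi$ are multiplied by positive numbers.

We shall need the following consequence of semismoothness.

**Lemma 2.1** *Let $\omega$ be a residual function, and let $S\subset C$ be a nonempty relatively open subset of an affine subspace parallel to a linear subspace $\Lambda$. Then for all $\bar p$ outside a meagre subset of $S$, every $G\in\partial\omega(\bar p)$ vanishes on $\Lambda$.*

*Proof* For positive integers $j$ and $n$, let $S_{jn}$ be the set of $p'\in S$ such that
$$\|\omega(p)-\omega'(p)(p-p')\|\le\|p-p'\|/j$$
at all differentiability points $p$ with $\|p-p'\|<1/n$. These sets are closed in $S$, and by (2.1) their union over $n$ is $S$. By Baire's theorem, the union $U_j$ of their interiors in $S$ is open and dense in $S$.

Take $\bar p\in\bigcap_jU_j$, a unit vector $\lambda\in\Lambda$, and $G=\lim\omega'(p^\nu)$ with $p^\nu\to\bar p$. For each $j$ there are $n$ and $t\in(0,1/n)$ with $\bar p+t\lambda\in S_{jn}$. Passing to the limit in the defining inequality gives $\|G\lambda\|\le1/j$. Hence $G\lambda=0$, and this property extends to the convex hull. □

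## 3 Relations between regularity conditions

### 3.1 Known relations

The following characterizations can be found in [3, 6] and [10, Sects. 5.3, 6.2].

**Proposition 3.1** *For a solution $\bar z$ of (1.1), the following are equivalent:*

(a) *$\bar z$ is semistable.*

(b) *$(\xi,M\xi)\in T$ holds only for $\xi=0$.*

(c) *$\|z-\bar z\|=O(\|\Psi_{NR}(z)\|)$ as $z\to\bar z$.*

No reformulation can go below semistability. This is essentially the error bound of Pang and Qi [17]; see [4, 7] for related statements. We include the argument in the form needed later.

**Proposition 3.2** *A reformulation $\Psi$ is BD-regular at a solution $\bar z$ if and only if there is $c>0$ such that*

$$\|\Psi'(z)\xi\|\ge c\|\xi\|\qquad\forall\xi\in\mathbb R^s \tag{3.1}$$

*at all differentiability points $z\ne\bar z$ near $\bar z$. In this case $\bar z$ is semistable.*

*Proof* *BD*-regularity implies (3.1) by compactness. Assume (3.1). By (2.1) and (2.2),
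$$\Psi(z)-\Psi'(z)(z-\bar z)=o(\|z-\bar z\|)$$
along differentiability points. These points are dense, so $\|\Psi(z)\|\ge c\|z-\bar z\|/2$ near $\bar z$. In particular $\Psi'(\bar z)$ is injective if it exists, and *BD*-regularity follows.

Finally, $p-(\rho(p),\rho(p))\in C$ for every $p$. Hence $\|\Psi(z)\|=O(\|\Psi_{NR}(z)\|)$, and Proposition 3.1(c) holds. □

By [13], *BD*-regularity of $\Psi_{NR}$ and *BD*-regularity of $\Psi_{FB}$ are independent of each other. Every condition considered there, other than semistability, implies at least one of them.

### 3.2 Componentwise reformulations

We call a reformulation *componentwise* if

$$\Psi(z)=\big(\omega_i(z_i,\Phi_i(z))\big)_{i=1}^s, \tag{3.2}$$

where each $\omega_i:\mathbb R^2\to\mathbb R^{q_i}$ is a residual function for $C_i$. For $i\notin I_0$, the set $C_i$ is a straight line near $\bar p_i=(\bar z_i,\Phi_i(\bar z))$. We assume that

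$$\text{for each } i\notin I_0,\text{ every }G\in\partial\omega_i(\bar p_i)\text{ annihilates the direction of this line.} \tag{3.3}$$

This holds if $\omega_i$ is continuously differentiable near $\bar p_i$, as is the case for $\Psi_{NR}$ and $\Psi_{FB}$. It also holds for the product $\max\{a,0\}\max\{b,0\}$ used in [15]. By Lemma 2.1, for any $\omega_i$ it can fail only at a meagre set of points of $C_i$.

**Theorem 3.1** *Let $\bar z$ be a solution of (1.1).*

(a) *If some componentwise reformulation satisfying (3.3) is BD-regular at $\bar z$, then $\bar z$ is c-regular.*

(b) *The reformulation $(\Psi_{NR},\Psi_{FB})$ is BD-regular at $\bar z$ if and only if $\bar z$ is c-regular.*

*Proof* (a) Suppose that *c*-regularity fails for a pair $(A,B)$ attained along $\{z^\nu\}$. Then there is $\xi\ne0$ such that, with $\eta=M\xi$,

$$\xi_i=0\quad\forall i\notin I_+\cup A,\qquad\eta_i=0\quad\forall i\notin N\cup B. \tag{3.4}$$

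Relations (2.4) survive sufficiently small perturbations of the points $z^\nu$. So we may assume that $\Psi$ is differentiable at each $z^\nu$, and that $\Psi'(z^\nu)\to J\in\partial_B\Psi(\bar z)$. Put $p_i^\nu=(z_i^\nu,\Phi_i(z^\nu))$. By (2.2), the $i$-th block of $J\xi$ is the limit of $G_i^\nu(\xi_i,\eta_i)$ for some $G_i^\nu\in\partial\omega_i(p_i^\nu)$. We show that this limit is zero.

If $i\in I_0\setminus(A\cup B)$, then $(\xi_i,\eta_i)=0$. If $i\notin I_0$, then $(\xi_i,\eta_i)$ is parallel to $C_i$ at $\bar p_i$, and we use (3.3) and upper semicontinuity of $\partial\omega_i$.

Let $i\in A\cup B$. The vectors $(p_i^\nu-\bar p_i)/\|p_i^\nu-\bar p_i\|$ converge to $\tau=(\sigma_i,0)$ if $i\in A$, and to $\tau=(0,\sigma_i)$ if $i\in B$. In both cases $(\xi_i,\eta_i)$ is a multiple of $\tau$, and $\bar p_i+t\tau\in C_i$ for small $t>0$. Thus $\omega_i(p_i^\nu)=o(\|p_i^\nu-\bar p_i\|)$, and (2.1) gives $G_i^\nu\tau\to0$.

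Therefore $J\xi=0$, and $\Psi$ is not *BD*-regular.

(b) Necessity is a special case of (a). For sufficiency, let $z^\nu\to\bar z$ be differentiability points of $(\Psi_{NR},\Psi_{FB})$ at which the Jacobians converge to $J$, and let $J\xi=0$. The rows with $i\notin I_0$ give $(M\xi)_{I_+}=0$ and $\xi_N=0$.

For $i\in I_0$, the pair $\sigma_i(z_i^\nu-\bar z_i,\Phi_i(z^\nu))$ is nonzero, since otherwise the square root would prevent differentiability of $\Psi_{FB}$. Along a subsequence, the normalized pairs converge to unit vectors $(a_i,b_i)$. Direct differentiation shows that the $i$-th row of $\Psi_{FB}'(z^\nu)$ converges to

$$(1-a_i)e^i+(1-b_i)M_i. \tag{3.5}$$

(If both bounds are finite, the copy of $\psi$ belonging to the other bound is smooth near the point in question and does not affect the limit.) The sets

$$A=\{i\in I_0\mid a_i=1\},\qquad B=\{i\in I_0\mid b_i=1\} \tag{3.6}$$

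form an attainable pair. By (3.5), $(M\xi)_i=0$ for $i\in A$, and $\xi_i=0$ for $i\in B$.

For the remaining $i\in I_0$, both coefficients in (3.5) are positive, while the limiting row of $\Psi_{NR}'$ is $e^i$ or $M_i$. The two rows together give $\xi_i=(M\xi)_i=0$. So (3.4) holds, and *c*-regularity implies $\xi=0$. □

Thus no further complementarity functions satisfying (3.3), however many, can weaken the condition obtained from the two standard ones. That condition is strictly weaker than requiring one of the two to be *BD*-regular.

*Example 3.1* Consider the NCP with $s=2$, $\Phi(z)=-(z_1+z_2,\ z_1+z_2)$, and $\bar z=0$. Let $\{i,j\}=\{1,2\}$. If $i\in A$ in (2.4), then $z_j^\nu<0$ and $\Phi_j(z^\nu)=o(|z_j^\nu|)$ for large $\nu$, so $j\notin A\cup B$. Hence the only matrices to be tested are the two columns of $M$, and $\bar z$ is *c*-regular.

On the other hand, $\Psi_{NR}'(t,t)=M$ is singular for $t>0$. The mapping $\Psi_{FB}$ is positively homogeneous and smooth away from $0$. Its Jacobian determinant is $-2$ at $(1,-1)$ and $\sqrt2$ at $(0,-1)$, so it vanishes on some ray. Neither mapping is *BD*-regular at $\bar z$.

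For monotone problems, nothing is gained by adding equations to $\Psi_{FB}$ componentwise.

**Proposition 3.3** *If $\langle M\xi,\xi\rangle\ge0$ for all $\xi$, then c-regularity of $\bar z$, BD-regularity of $\Psi_{FB}$ at $\bar z$, and CD-regularity of $\Psi_{FB}$ at $\bar z$ are equivalent.*

*Proof* By Theorem 3.1(a), it suffices to derive *CD*-regularity from *c*-regularity. Let $J\xi=0$, where $J$ is a convex combination, with positive weights, of matrices in $\partial_B\Psi_{FB}(\bar z)$. Then $(M\xi)_{I_+}=0$ and $\xi_N=0$. By (3.5), for $i\in I_0$ we have
$$\alpha_i(M\xi)_i+\beta_i\xi_i=0,\qquad\alpha_i,\beta_i\ge0,\quad\alpha_i+\beta_i>0.$$
All products $\xi_i(M\xi)_i$ are therefore nonpositive, and by monotonicity they are all zero.

Fix one matrix of the combination, and let $(A,B)$ be its pair (3.6). Let $i\in I_0$. If $\xi_i\ne0$, then $\beta_i=0$, which forces $i\in A$. If $(M\xi)_i\ne0$, then $\alpha_i=0$, which forces $i\in B$. Hence (3.4) holds and $\xi=0$. □

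Example 4.1 below gives a semistable solution of a monotone problem that is not *c*-regular. To reach semistability we must couple the components.

### 3.3 Coupled reformulations

Define the following functions of $(z,w)$:
$$r=\|\rho\|,\qquad v_i=\min\{|z_i-w_i-\ell_i|,\ |z_i-w_i-u_i|\},\quad i\in I.$$
At a solution, $v_i$ vanishes exactly when $i\in I_0$. Let $v_{(1)}\le\dots\le v_{(m)}$ be these numbers in increasing order. For $0\le k\le m$ set

$$\omega^k=(\rho,\gamma_1,\dots,\gamma_k),\qquad\gamma_j=\frac{r\,v_{(j)}}{r+v_{(j)}}, \tag{3.7}$$

with $0/0=0$. The function $ab/(a+b)$ is Lipschitzian on $\mathbb R^2_+$, and $0\le\gamma_j\le r$. So $\omega^k$ is a semialgebraic residual function. Denote the resulting reformulation, which has $s+k$ equations, by $\Psi^k$. From now on, $r$ and $v_i$ are evaluated at $(z,\Phi(z))$ when we speak of a point $z$.

If $z$ is not a solution, let $\mathcal J^k(z)$ be the set of matrices formed as follows. The first $s$ rows form a matrix $J^0$ with
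$$J^0_i=\begin{cases}\Phi_i'(z)&\text{if }z_i-\Phi_i(z)\in(\ell_i,u_i),\\ e^i&\text{if }z_i-\Phi_i(z)\notin[\ell_i,u_i],\end{cases}$$
and either choice is allowed at the endpoints. Then choose $k$ indices $i\in I$ with the smallest values of $v_i$. In increasing order of these values, append the rows

$$\frac{v_i^2}{(r+v_i)^2}\,\frac{\Psi_{NR}(z)^{\mathrm T}J^0}{r}+\frac{r^2}{(r+v_i)^2}\,\varepsilon_i\big(e^i-\Phi_i'(z)\big). \tag{3.8}$$

Here $\varepsilon_i=\pm1$ is the sign of the difference between $z_i-\Phi_i(z)$ and the nearest bound. All ties may be broken arbitrarily.

Near a nonsolution $z$, the mapping $\Psi^k$ is a continuous selection of finitely many smooth mappings, whose Jacobians at $z$ form $\mathcal J^k(z)$. If such a selection is differentiable at $z$, its Jacobian is that of one of its pieces [10, Sect. 4.6]. Hence $(\Psi^k)'(z)\in\mathcal J^k(z)$ whenever this derivative exists.

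**Theorem 3.2** *Let $\bar z$ be a solution of (1.1) with $|I_0|\le k+1$. Then $\Psi^k$ is BD-regular at $\bar z$ if and only if $\bar z$ is semistable. In that case there is $c>0$ such that*

$$\|J\xi\|\ge c\|\xi\|\qquad\forall J\in\mathcal J^k(z),\ \ \forall\xi\in\mathbb R^s, \tag{3.9}$$

*for all $z\ne\bar z$ near $\bar z$. In particular, BD-regularity of $\Psi^{m-1}$ is equivalent to semistability at every solution.*

*Proof* By Proposition 3.2, it suffices to derive (3.9) from semistability. Proposition 3.1(c) shows that $r>0$ for $z\ne\bar z$ near $\bar z$, and that

$$v_i=O(\|z-\bar z\|)=O(r)\qquad\forall i\in I_0. \tag{3.10}$$

Suppose that (3.9) fails. Then there are points $z^\nu\to\bar z$, $z^\nu\ne\bar z$, matrices $J^\nu\in\mathcal J^k(z^\nu)$, and a vector $\xi\neq0$ with $J^\nu\xi\to0$. We may assume that all discrete choices in $J^\nu$ are independent of $\nu$. The first $s$ rows give
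$$(M\xi)_{I_+}=0,\qquad\xi_N=0,\qquad\xi_i(M\xi)_i=0\quad\forall i\in I_0.$$

The numbers $v_i$ tend to zero for $i\in I_0$, and stay away from zero for $i\notin I_0$. Since $|I_0|\le k+1$, all indices of $I_0$ but at most one are chosen in (3.8). Let $i\in I_0$ be chosen. The first term of (3.8), applied to $\xi$, tends to zero because $J^0\xi$ does. By (3.10), the coefficient $r^2/(r+v_i)^2$ of the second term stays away from zero. Hence $\xi_i=(M\xi)_i$, and both numbers vanish.

Thus at most one of the numbers $\xi_i$, $(M\xi)_i$, $i\in I_0$, is nonzero. So $(\xi,M\xi)$ or its negative belongs to $T$, contrary to Proposition 3.1(b). □

We next record two estimates. Let $\bar z$ be any solution, let $z$ be a nonsolution, and put $x=z-\bar z$. Write $\epsilon(x)$ for any quantity that is $o(\|x\|)$, and is $O(\|x\|^2)$ when $\Phi'$ is locally Lipschitzian. First,

$$\Psi^k(z)-Jx=\epsilon(x)\qquad\forall J\in\mathcal J^k(z). \tag{3.11}$$

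Indeed, the smooth pieces of $\Psi_{NR}$ and of $v_i$, $i\in I_0$, that are active near $\bar z$ vanish at $\bar z$. Denoting derivatives of the selected pieces by primes, we get $\Psi_{NR}-J^0x=\epsilon(x)$, then $r-r'x=\epsilon(x)$, and $v_i-v_i'x=\epsilon(x)$ for $i\in I_0$. The component of (3.11) corresponding to the row (3.8) equals
$$\frac{v_i^2}{(r+v_i)^2}(r-r'x)+\frac{r^2}{(r+v_i)^2}(v_i-v_i'x).$$
For $i\in I_0$ this is $\epsilon(x)$ by the preceding estimates. For $i\notin I_0$ the second coefficient is $O(\|x\|^2)$, and the same conclusion holds.

Second, let numbers $\kappa>0$ and row vectors $\kappa'$ depend on $x$. Suppose that $\kappa$ and $1/\kappa$ are bounded, $\kappa'=O(1/\|x\|)$, and $\kappa'x\to0$ as $x\to0$. Then, with $E$ denoting the identity matrix,

$$\kappa E+x\kappa'\ \text{ and its inverse are bounded for small }x, \tag{3.12}$$

because the determinant of this matrix is $\kappa^{s-1}(\kappa+\kappa'x)$.

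The function $\|\Psi^k\|^2$ is not smooth, but a normalization removes this drawback. Put $\varphi=\|\Psi_{FB}\|$. We use three standard facts. The merit function $\theta=\varphi^2/2$ is continuously differentiable. The mapping $\Psi_{FB}$ is semismooth, and strongly so if $\Phi'$ is locally Lipschitzian [1, 11]. The ratio $\varphi/r$ lies between two positive constants, by the inequality
$$(2-\sqrt2)\,|\min\{a,b\}|\le|\psi(a,b)|\le(2+\sqrt2)\,|\min\{a,b\}|$$
of [18], applied twice for indices with two finite bounds. Define
$$\hat\Psi^k=\kappa\Psi^k,\qquad\kappa=\varphi/\|\Psi^k\|,$$
with $\hat\Psi^k=0$ at solutions. As a function of $(z,w)$, the factor $\kappa$ is bounded and has gradient $O(1/r)$. So $\hat\Psi^k$ also comes from a semialgebraic residual function.

**Proposition 3.4** *The reformulation $\hat\Psi^k$ satisfies $\|\hat\Psi^k\|=\|\Psi_{FB}\|$. At a solution with $|I_0|\le k+1$, it is BD-regular if and only if the solution is semistable.*

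*Proof* The norm identity is evident, and the "only if" part is Proposition 3.2. For a nonsolution $z$ and $J\in\mathcal J^k(z)$, put

$$\hat J=\kappa J+\Psi^k\kappa',\qquad\kappa'=\frac1{\|\Psi^k\|}\Big(\varphi'-\kappa\,\frac{(\Psi^k)^{\mathrm T}J}{\|\Psi^k\|}\Big). \tag{3.13}$$

If $\hat\Psi^k$ is differentiable at $z$, its Jacobian has this form. Let $\bar z$ be semistable. Then $\kappa'=O(1/\|x\|)$. Semismoothness of $\Psi_{FB}$ gives $\varphi-\varphi'x=\epsilon(x)$, so (3.11) yields $\kappa'x=\epsilon(x)/\|x\|$. Consequently,

$$\hat J=J(\kappa E+x\kappa')+o(1),\qquad\hat\Psi^k(z)-\hat Jx=\epsilon(x). \tag{3.14}$$

By (3.9) and (3.12), the matrices $\hat J$ are uniformly injective near $\bar z$. Proposition 3.2 completes the proof. □

From (3.13) we get $\hat J^{\mathrm T}\hat\Psi^k(z)=\nabla\theta(z)$. Thus the Levenberg–Marquardt direction for $\hat\Psi^k$ is a descent direction for the ordinary Fischer–Burmeister merit function at every nonstationary point.

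**Corollary 3.1** *Let an infinite sequence $\{z^\nu\}$ of nonsolutions be generated as follows. Choose $J\in\mathcal J^k(z^\nu)$, solve*
$$\big(\hat J^{\mathrm T}\hat J+\varphi(z^\nu)E\big)\xi=-\nabla\theta(z^\nu),$$
*and set $z^{\nu+1}=z^\nu+t\xi$, where $t$ is the largest of $1,\frac12,\frac14,\dots$ satisfying $\theta(z^\nu+t\xi)\le\theta(z^\nu)+\frac t4\langle\nabla\theta(z^\nu),\xi\rangle$.*

*Then every accumulation point is a stationary point of $\theta$. If one of them is a semistable solution with $|I_0|\le k+1$, the whole sequence converges to it superlinearly, and quadratically if $\Phi'$ is locally Lipschitzian.*

*Proof* Solutions are stationary points of $\theta$. Near any nonsolution, the matrices of the linear systems are bounded and uniformly positive definite. The usual argument for the Armijo rule therefore gives the first assertion.

Near a semistable solution with $|I_0|\le k+1$, uniform injectivity of $\hat J$ and (3.14) give
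$$x+\xi=(\hat J^{\mathrm T}\hat J+\varphi E)^{-1}\big(\hat J^{\mathrm T}(\hat Jx-\hat\Psi^k)+\varphi x\big)=\epsilon(x).$$
Since $\|x\|=O(\varphi)$, it follows that $\theta(z+\xi)=o(\theta(z))$ and $\langle\nabla\theta(z),\xi\rangle=-2\theta(z)+o(\theta(z))$. So $t=1$ is accepted, and the second assertion follows. □

### 3.4 The number of equations

Theorem 3.2 spends one extra equation on each degenerate index after the first. This cannot be improved, except that one equation can be saved when all $s$ indices may be degenerate.

**Theorem 3.3** *Fix the box $[\ell,u]$, and let $s\ge2$ and $1\le d\le m$. Consider residual functions $\omega:\mathbb R^s\times\mathbb R^s\to\mathbb R^q$ such that, for every continuously differentiable $\Phi$, the reformulation (1.2) is BD-regular at every semistable solution with $|I_0|\le d$. The least possible value of $q$ is*
$$s+\min\{d,\,s-1\}-1.$$
*The lower bound remains valid if only infinitely differentiable $\Phi$ are considered.*

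*Proof of the lower bound* It suffices to treat $d\le s-1$. Let $\omega$ be a residual function with $q\le s+d-2$. We construct a problem with a semistable solution at which $|I_0|=d$ and *BD*-regularity fails.

*Step 1: a limiting Jacobian of $\omega$.* Choose $I_0\subset I$ with $|I_0|=d$, and a finite bound $\bar z_i$ for each $i\in I_0$. Let $I_+$ be the complement of $I_0$; it is nonempty. The set
$$S=\{(z,0)\mid z_i=\bar z_i\ \ \forall i\in I_0,\ \ z_i\in(\ell_i,u_i)\ \ \forall i\in I_+\}\subset C$$
is relatively open in an affine subspace parallel to $\Lambda=\{(\xi,0)\mid\xi_{I_0}=0\}$. Choose $\bar p=(\bar z,0)\in S$ with the property in Lemma 2.1. Let $T$ be the cone (2.3) with $N=\emptyset$.

Fix $a=(\xi^0,\eta^0)$ with $\xi^0_i\ne0$ and $\eta_i^0\ne0$ for all $i\in I_0$. Let $t_\nu=4^{-\nu}$. By Rademacher's theorem, there are differentiability points $p^\nu=(z^\nu,w^\nu)$ of $\omega$ with

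$$\|p^\nu-\bar p-t_\nu a\|\le\exp(-1/t_\nu). \tag{3.15}$$

Along a subsequence, $\omega'(p^\nu)\to G$. Then $\Lambda\subset\ker G$, and
$$\dim\ker G\ge2s-q\ge\dim\Lambda+2.$$

*Step 2: a test subspace.* Put $V=\{0\}\times\mathbb R^s$. We claim that there is a subspace $L$ of dimension at most two such that

$$a\in L,\qquad L\cap\ker G\ne\{0\},\qquad L\cap(T\cup V)=\{0\}. \tag{3.16}$$

If $a\in\ker G$, take the span of $a$. Otherwise pass to the quotient by $\Lambda$, with coordinates $(\xi_{I_0},\eta)$, and denote images by bars. The cone $\bar T$ is the union, over $K\subset I_0$, of the sets $X_K\cap O$, where
$$X_K=\{\xi_{I_0\setminus K}=0,\ \eta_{K\cup I_+}=0\},\qquad O=\{\sigma_i\xi_i\ge0,\ \sigma_i\eta_i\ge0\ \ \forall i\in I_0\}.$$
Choose a two-dimensional subspace $Y$ of $(\ker G)/\Lambda$. Since $\bar a\notin Y$, the space $W=Y+\mathbb R\bar a$ has dimension three. No $X_K$ contains $\bar a$, so each $W\cap X_K$ has dimension at most two.

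At most one plane occurs among these intersections. Indeed, two distinct planes $W\cap X_K$ and $W\cap X_{K'}$ would span $W$, so that $\bar a\in X_K+X_{K'}$. By the choice of $a$, this forces $K'=I_0\setminus K$. But then $X_K\cap X_{K'}=\{0\}$, whereas two planes in $W$ share a line.

Hence $W\cap\bar T$ is contained in the union of finitely many lines and at most one further set $Q$. This $Q$ is a closed convex pointed cone lying in a plane that does not contain $\bar a$. Project $W$ onto $Y$ along $\bar a$. The image of $Q\cup(-Q)$ is a closed proper subset of $Y$. So there is a nonzero $y\in Y$ outside this image and outside the images of the lines. Since also $\pm\bar a\notin\bar T$, the plane spanned by $\bar a$ and $y$ meets $\bar T$ only at zero.

Lift $y$ to $b=(\xi^1,\eta^1)\in\ker G$. We have $\Lambda\neq\{0\}$ and $\xi^0_{I_0}\ne0$. Adding an element of $\Lambda$ to $b$, we can therefore make $\xi^0$ and $\xi^1$ linearly independent. The span $L$ of $a$ and $b$ satisfies (3.16).

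*Step 3: the matrix $M$.* The set $T\cup V$ is contained in finitely many $s$-dimensional subspaces. If $\dim L<s$, choose a vector outside the sum of $L$ with each of them. Adding this vector to $L$ preserves (3.16). Repeating the procedure, we reach $\dim L=s$. Since $L\cap V=\{0\}$, the space $L$ is the graph of a matrix $M$.

By (3.16), we have $M\xi^0=\eta^0$, the matrix $M$ satisfies Proposition 3.1(b), and the linear mapping $\xi\mapsto G(\xi,M\xi)$ is not injective.

*Step 4: the mapping $\Phi$.* Let $\vartheta$ be an infinitely differentiable function that equals $1$ near $0$ and vanishes outside the ball of radius $\|\xi^0\|/4$. Put
$$\Phi(z)=M(z-\bar z)+\sum_\nu\vartheta\Big(\frac{z-z^\nu}{t_\nu}\Big)\big(w^\nu-M(z^\nu-\bar z)\big),$$
where the sum is over large $\nu$ in our subsequence. By (3.15), the summands have disjoint supports, and their vector coefficients are $O(\exp(-1/t_\nu))$. Thus $\Phi$ is infinitely differentiable, and
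$$\Phi(\bar z)=0,\qquad\Phi'(\bar z)=M,\qquad\Phi(z^\nu)=w^\nu,\qquad\Phi'(z^\nu)=M.$$

The point $\bar z$ is a semistable solution with exactly $d$ degenerate indices. The reformulation $\Psi$ is differentiable at $z^\nu$, and its Jacobians there converge to the mapping $\xi\mapsto G(\xi,M\xi)$. So $\Psi$ is not *BD*-regular at $\bar z$. □

*Proof of the upper bound* For $d\le s-1$, use $\omega^{d-1}$ and Theorem 3.2. It remains to construct a residual function with $2s-2$ components when $d=m=s$. Define, as functions of $(z,w)$,
$$\zeta_i=\min\{|z_i-\ell_i|,\ |z_i-u_i|\},\qquad\delta=\sqrt{\|\zeta\|^2+\|w\|^2},\qquad\chi=\frac{\delta^2}{\delta^2+r},\qquad\kappa=\frac r{r+\delta}.$$
Let $\tilde\omega$ have the components

$$\chi|\rho_i|+(1-\chi)\kappa\zeta_i,\quad i=1,\dots,s,\qquad\gamma_1,\dots,\gamma_{s-2}. \tag{3.17}$$

Set $\tilde\omega=0$ at the finitely many points where $\delta=0$; these points belong to $C$. Elsewhere $\chi>0$, so the zero set of $\tilde\omega$ is $C$.

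The functions $|\rho_i|$ and $\kappa\zeta_i$ are Lipschitzian and do not exceed $r$. Moreover, almost everywhere,
$$r\|\nabla\chi\|\le\frac{2\delta r^2+\delta^2r\|\nabla r\|}{(\delta^2+r)^2}\le2\delta+\|\nabla r\|.$$
So $\tilde\omega$ is locally Lipschitzian. Being semialgebraic, it is a residual function.

Let $\bar z$ be semistable. We verify (3.1). As before, at a differentiability point $z\ne\bar z$ the Jacobian is that of an active smooth piece, and primes refer to this piece.

Suppose first that $|I_0|\le s-1$. Then $\delta>0$ at $\bar z$. The first $s$ components in (3.17) equal
$$|\rho_i|+(1-\chi)(\kappa\zeta_i-|\rho_i|).$$
Both factors in the last product are $O(r)$ and have bounded derivatives. So, up to an error $O(r)$ and the signs of some rows, the Jacobian belongs to $\mathcal J^{s-2}(z)$. Now (3.9) gives (3.1).

Suppose next that $|I_0|=s$. With $x=z-\bar z$ we have $\zeta_i=|x_i|$, and both $r$ and $\delta$ are of exact order $\|x\|$. Hence $\chi=O(\|x\|)$ and $\chi'=O(1)$. The first $s$ components equal
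$$\kappa|x_i|+\chi(|\rho_i|-\kappa|x_i|).$$
Up to an error $O(\|x\|)$ and the signs of some rows, their Jacobian is $\kappa E+x\kappa'$. Here $\kappa\le1$ stays away from zero, $\kappa'=O(1/\|x\|)$, and
$$\kappa'x=\frac{\delta\,r'x-r\,\delta'x}{(r+\delta)^2}\to0,$$
because $r'x=r+o(\|x\|)$ and $\delta'x=\delta+o(\|x\|)$. Now (3.12) gives (3.1). □

## 4 KKT systems

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and let $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable. The KKT system is the MCP in the variables $z=(x,\lambda,\mu)$, with $x$ and $\lambda$ free, $\mu\ge0$, and
$$\Phi(z)=\big(F(x)+h'(x)^{\mathrm T}\lambda+g'(x)^{\mathrm T}\mu,\ \ h(x),\ \ -g(x)\big).$$
We identify $I_0$ with the set of constraints for which $\bar\mu_i=g_i(\bar x)=0$. A solution is *quasi-regular* [9] if $M_{I_+\cup K,\,I_+\cup K}$ is nonsingular for every $K\subset I_0$. For KKT systems this is the same as *BD*-regularity of $\Psi_{NR}$ [13, Sect. 4].

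It is shown in [13, Proposition 4.1] that *BD*-regularity of $\Psi_{FB}$ forces the linear independence constraint qualification (LICQ). The same choice of multipliers gives a conclusion for all componentwise reformulations.

**Proposition 4.1** *A solution of a KKT system is c-regular if and only if it is quasi-regular. Hence, if a componentwise reformulation satisfying (3.3) is BD-regular at this solution, then $\Psi_{NR}$ is BD-regular there and LICQ holds.*

*Proof* Quasi-regularity implies *c*-regularity by Theorem 3.1(a) applied to $\Psi_{NR}$.

Assume *c*-regularity. Take $\mu_i=t\downarrow0$ for $i\in I_0$, and keep all other variables at their solution values. This shows that $(I_0,\emptyset)$ is attainable. A linear dependence among the gradients of the equality constraints and the active inequality constraints would give a nonzero vector $\xi$, with zero $x$-part and support in $I_+\cup I_0$, such that $M\xi=0$. So LICQ holds.

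Now fix $K\subset I_0$. By LICQ there is $y\in\mathbb R^n$ with $g_i'(\bar x)y=0$ for $i\in K$, and $g_i'(\bar x)y=-1$ for $i\in I_0\setminus K$. Take $x=\bar x+ty$ and $\mu_i=t$ for $i\in K$, leaving the other multipliers unchanged. As $t\downarrow0$, these points attain the pair $(K,I_0\setminus K)$. The matrix in Definition 2.4 for this pair is $M_{I_+\cup K,\,I_+\cup K}$, which is therefore nonsingular. □

*Example 4.1* Consider minimizing $x^2/2$ subject to the constraint $x\le0$ written twice. The KKT system has the monotone mapping
$$\Phi(x,\mu)=(x+\mu_1+\mu_2,\ -x,\ -x).$$
Its only solution is $\bar z=0$. Since $\Phi$ is linear and $T=C$, Proposition 3.1(b) holds, and $\bar z$ is semistable. LICQ fails, so no componentwise reformulation satisfying (3.3) is *BD*-regular at $\bar z$. By Theorem 3.2, the system $\Psi^1$ of four equations is *BD*-regular there.

In general, $\Psi^{m-1}$ and $\hat\Psi^{m-1}$ have $n+l+2m-1$ equations, and each is *BD*-regular at a solution of a KKT system exactly when that solution is semistable. At a local minimizer of a nonlinear program, semistability amounts to uniqueness of the multiplier together with the second-order sufficient condition [3]. Neither LICQ nor a strong second-order condition is then needed.

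Table 1 collects the results.

**Table 1** The weakest *BD*-regularity conditions, and reformulations attaining them

| Class of problems | Componentwise reformulations satisfying (3.3) | All reformulations |
|---|---|---|
| General MCP | *c*-regularity, attained by $(\Psi_{NR},\Psi_{FB})$ | semistability, attained by $\Psi^{m-1}$ |
| MCP with $M$ positive semidefinite | *CD*-regularity of $\Psi_{FB}$, attained by $\Psi_{FB}$ | semistability, attained by $\Psi^{m-1}$ |
| KKT system | quasi-regularity, attained by $\Psi_{NR}$ | semistability, attained by $\Psi^{m-1}$ |

The lower bound in Theorem 3.3 concerns arbitrary mappings $\Phi$; we do not claim it for the last two classes in the table. We also leave open whether *CD*-regularity of some fixed reformulation can be equivalent to semistability for the general MCP.

## References

1. Billups, S.C.: Algorithms for complementarity problems and generalized equations. Ph.D. thesis, University of Wisconsin, Madison (1995)
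2. Bolte, J., Daniilidis, A., Lewis, A.: Tame functions are semismooth. Math. Program. **117**, 5–19 (2009)
3. Bonnans, J.F.: Local analysis of Newton-type methods for variational inequalities and nonlinear programming. Appl. Math. Optim. **29**, 161–186 (1994)
4. Cibulka, R., Dontchev, A.L., Kruger, A.Y.: Strong metric subregularity of mappings in variational analysis and optimization. J. Math. Anal. Appl. **457**, 1247–1282 (2018)
5. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
6. Daryina, A.N., Izmailov, A.F., Solodov, M.V.: A class of active-set Newton methods for mixed complementarity problems. SIAM J. Optim. **15**, 409–429 (2004)
7. Daryina, A.N., Izmailov, A.F., Solodov, M.V.: Mixed complementary problems: regularity, estimates of the distance to the solution, and Newton's methods. Comput. Math. Math. Phys. **44**, 45–61 (2004)
8. Facchinei, F., Fischer, A., Herrich, M.: An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions. Math. Program. **146**, 1–36 (2014)
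9. Facchinei, F., Fischer, A., Kanzow, C.: On the accurate identification of active constraints. SIAM J. Optim. **9**, 14–32 (1999)
10. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
11. Ferris, M.C., Kanzow, C., Munson, T.S.: Feasible descent algorithms for mixed complementarity problems. Math. Program. **86**, 475–497 (1999)
12. Fischer, A., Herrich, M., Izmailov, A.F., Solodov, M.V.: Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions. Comput. Optim. Appl. **63**, 425–459 (2016)
13. Izmailov, A.F., Kurennoy, A.S.: On regularity conditions for complementarity problems. Comput. Optim. Appl. **57**, 667–684 (2014)
14. Izmailov, A.F., Solodov, M.V.: Karush–Kuhn–Tucker systems: regularity conditions, error bounds and a class of Newton-type methods. Math. Program. **95**, 631–650 (2003)
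15. Kanzow, C., Petra, S.: On a semismooth least squares formulation of complementarity problems with gap reduction. Optim. Methods Softw. **19**, 507–525 (2004)
16. Kanzow, C., Petra, S.: Projected filter trust region methods for a semismooth least squares formulation of mixed complementarity problems. Optim. Methods Softw. **22**, 713–735 (2007)
17. Pang, J.-S., Qi, L.: Nonsmooth equations: motivation and algorithms. SIAM J. Optim. **3**, 443–465 (1993)
18. Tseng, P.: Growth behavior of a class of merit functions for the nonlinear complementarity problem. J. Optim. Theory Appl. **89**, 17–37 (1996)
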